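# Hearing a Network from One of Its Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The queueing Laplacian solver of Gillani and Bagchi sends anonymous packets on random walks to a sink, and reads a node's potential from the fraction of time its queue is occupied. We ask what else that node's record contains. Suppose the nodes run on Poisson clocks and the graph stays connected without its sink. We prove that the law of the queue-length process at any one non-sink node determines the graph up to isomorphism, the weights up to scale, and the position and rate of every source. More generally, one queue determines every connected open Jackson network with single servers and two-way links. No genericity assumption or size bound is needed.

The empty/non-empty bit already suffices if the process starts empty and the observer is not a source. Any two non-isomorphic instances started empty are also separated by the lazy synchronous process, for all but finitely many values of the laziness. Without laziness this can fail. For unweighted $n$-node graphs of bounded degree, a burst of $\Theta(n)$ packets is sufficient and, in the worst case, necessary. The observation time can be exponential.

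## 1 Introduction

Laplacian systems are closely tied to random walks, and this tie can be used to solve them on networks of very simple devices. Gillani and Bagchi [15] do so with the *Data Collection process*. Sources generate packets, each node forwards queued packets one at a time to random neighbors, and a sink absorbs them. In equilibrium, the probability that a queue is occupied, divided by the degree of its node, solves a one-sink Laplacian system. Each node therefore watches its own queue for a long time and keeps one number, the average occupancy.

We ask about the information that is thrown away: *how much of the network is determined by the history of one queue?*

There are good reasons to expect very little. The return times of a single random walk do not determine the graph, even among trees [3]. With Poisson clocks the process is a Jackson network. In equilibrium its queues are independent at each fixed time, and its sink sees a Poisson stream whatever the graph is [17, 18].

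Nevertheless, with Poisson clocks, one queue determines its whole connected network. The extra information comes from congestion: packets delay one another when they meet, and these delays encode where their paths intersect. Table 1 compares this with other local observations.

**Table 1.** What one observation point determines. The last three rows refer to Poisson clocks.

| Observation | Information |
|---|---|
| Returns of one random walk [3] | Part of the spectrum, but not the graph |
| Noisy voter model at one vertex [2] | Separates almost all pairs of graphs |
| Arrivals at the sink, in equilibrium [18] | Total generation rate only |
| One queue at one time, in equilibrium [17] | Its own load only |
| **One queue over time (Theorem 1)** | **The whole network, if connected and two-way** |

### 1.1 Our Approach

The law of the observer's record lets us evaluate noncommutative polynomials in three operators: send a packet, receive a packet, and wait. For independent walkers the commutator of the first two is a scalar. For queues it detects which neighbors are empty. Further commutators change the neighbors' queue lengths in any way we choose, provided all neighbors are treated symmetrically.

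We then use queue lengths as names. We give the neighbors $3,6,9,\dots$ packets, summing over all ways to do so. Within each term, every neighbor can be addressed separately and behaves like a new observer. Repeating this names the whole graph, after which its rates can be tested one by one. The terms of the final sum are nonnegative, so symmetries of the graph cannot cause cancellation.

### 1.2 Our Model

Throughout, $\mathbb N=\{0,1,\dots\}$, $\mathbf e_u$ is a unit vector, and $|q|=\sum_u q_u$.

**Definition 1 (Two-way network).** A *two-way network* consists of a finite set $U$ of at least two nodes, an *observer* $o\in U$, and nonnegative rates $r_{uv}$ (for $u\ne v$), $\lambda_u$ and $\sigma_u$. We require that

- $r_{uv}>0$ if and only if $r_{vu}>0$;
- these pairs form a connected graph on $U$;
- some $\sigma_u$ is positive.

Its state $Q_t\in\mathbb N^U$ is a continuous-time Markov chain. Node $u$ generates packets at rate $\lambda_u$. While non-empty, it sends a packet to $v$ at rate $r_{uv}$ and to the sink at rate $\sigma_u$. Its service rate is $\mu_u=\sigma_u+\sum_v r_{uv}$. The network is *active* if some $\lambda_u>0$.

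An *isomorphism* is a bijection of nodes that preserves the observer and all the rates. The *queue record* is $(Q_t(o))_{t\ge0}$. The *occupancy record* is $(\mathbf 1\{Q_t(o)>0\})_{t\ge0}$. The observer does not see packet identities, or where packets come from or go.

A *Data Collection instance* consists of a connected loopless weighted graph $G=(V,E,w)$ on at least three nodes, a sink $u_s$, an observer $o\neq u_s$, and generation rates $\beta J_u$, not all zero. We always assume that $G-u_s$ is connected, since different components of $G-u_s$ do not interact. Put $d_u=\sum_v w_{uv}$. We use both standard time models for gossip algorithms [6].

The *asynchronous process* is the two-way network with
$$U=V\setminus\{u_s\},\qquad r_{uv}=w_{uv}/d_u,\qquad \sigma_u=w_{uu_s}/d_u,\qquad \lambda_u=\beta J_u .$$
Its traffic equations are the steady-state equations of [15], so it solves the same Laplacian system. Since $d_u/d_v=r_{vu}/r_{uv}$ along edges, its rates determine $w$ up to a common factor.

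In each round of the *$p$-lazy synchronous process*, every non-empty node transmits with probability $p$, choosing $v$ with probability $w_{uv}/d_u$. Node $u$ generates a packet with probability $p\beta J_u$, where $\beta J_u\le1$. All choices are independent. The case $p=1$ is the process of [15]. For $p<1$ it is their process at rate $p\beta$, after adding a loop of weight $d_u(1-p)/p$ at each node. These loops leave the Laplacian unchanged.

### 1.3 Our Results

**Theorem 1 (One queue determines the network).** *Start two active two-way networks from arbitrary initial distributions. If their queue records have the same law on $[0,T]$ for some $T>0$, then the networks are isomorphic.*

The networks may have different sizes and need not be stable. For a stable network, one infinite trajectory almost surely determines the equilibrium law of the record, by the ergodic theorem. It therefore determines the network.

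The solver of [15] looks only at occupancy. This one bit is enough in the following cases.

**Theorem 2 (Occupancy records).** *Take two non-isomorphic active two-way networks.*

*(a) If neither observer generates packets and both initial distributions have finite support, then the occupancy records have different laws.*

*(b) Allow arbitrary observers, and multiply all generation rates in both networks by $\beta>0$. Start both empty, or restrict $\beta$ so that both are stable and start both in equilibrium. For all but finitely many $\beta$, the occupancy records have different laws.*

**Theorem 3 (Synchronous rounds).** *Run the $p$-lazy synchronous process from empty queues on two Data Collection instances whose asynchronous networks are non-isomorphic. For all but finitely many $p\in(0,1]$, the queue records have different laws. The same holds for occupancy records whenever the asynchronous occupancy records, started empty, have different laws.*

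*If all weights and generation rates are rational, every exceptional $p$ is algebraic. For some weighted instances, $p=1$ is exceptional.*

Thus any one transcendental $p$, however close to 1, separates the queue records of all rational instances.

Finally, we measure how much congestion is needed. In a *burst of size $s$*, we switch generation off, place $s$ packets at $o$, and run the asynchronous process. Here graph isomorphisms must preserve the observer and the sink.

**Theorem 4 (Number of packets).**

*(a) Take two non-isomorphic unweighted instances with at most $n$ nodes and maximum degree at most $\Delta$. For every burst of size $s\ge41n\Delta$, their occupancy records have different laws.*

*(b) There are constants $\delta,\beta_0>0$ such that, for infinitely many $n$, two non-isomorphic unweighted $n$-node instances of maximum degree 7 have the following properties. Their queue records have the same law for every burst of size $s\le\delta n$. If instead $o$ is the only source and has rate $\beta_0$, their equilibrium queue records on $[0,T]$ are within total variation distance $(1+T)e^{-\delta n}$.*

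### 1.4 Paper Organization

Section 2 discusses earlier work. Section 3 translates records into algebra, and Section 4 proves Theorem 1. Section 5 extends it to occupancy records and synchronous rounds. Section 6 proves the packet bounds, and Section 7 lists open questions.

## 2 Related Work

The Data Collection process is studied in [15, 16]. We take the model from there and use none of the running-time bounds.

Benjamini and Lovász [4] asked what a local observer of a random process can learn about a graph. Benjamini, Kozma, Lovász, Romik and Tardos [3] recovered spectral information from return times and constructed different trees with the same return law. They also asked whether the interchange process, whose particles are labeled, reveals more at one node. That is the closest earlier question we know.

The noisy voter model at one vertex separates almost all pairs of graphs [2]. Blåsten, Isozaki, Lassas and Lu [5] reconstruct graphs from random-walk data on a set of vertices, under a structural condition on that set. Recent work reconstructs certain colored graphs from the colors seen by a walk [23], and shows that infection times need not identify a contact graph [24].

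Baccelli, Kauffmann and Veitch [1] set out a program of inverse problems for queues. The closest result we know for Jackson networks is [25]. It uses end-to-end customer records and isolated customers, and obtains generic identifiability when every node has external arrivals. Theorem 1 observes one queue and has no exceptional parameters, but requires two-way links. By Theorem 4(b), isolated customers cannot suffice for our observer. We know of no earlier theorem that identifies every connected graph from one site of a system of indistinguishable walkers.

Interacting particles have also been proposed as graph invariants, with access to the whole system [13]. Smith [21] showed that no fixed number of interacting bosons separates all graphs. Our lower bound is in the same spirit. It uses the construction and twist-moving argument of Cai, Fürer and Immerman [8], in the form given by Roberson [20].

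Shift-operator descriptions of Jackson networks appear in [9, 19]. Propagating local control by commutators is familiar from quantum control [7]. Giving vertices distinct names is the individualization step of isomorphism algorithms [12]. Our contribution is to carry out that step with queue lengths, using only one site and one polynomial for all the networks being compared.

## 3 Records and an Equivalent Algebraic Problem

We first express the law of a record through the generator. We then introduce the objects on which our induction runs.

### 3.1 Moments

Write $|q\rangle$ for the basis vector of $\ell^1(\mathbb N^U)$ at state $q$. The operator $S_u$ adds a packet at $u$. Its transpose $S_u^*$ removes one, and gives zero if $u$ is empty. The operator $E^u_{ab}$ changes the length of queue $u$ from $b$ to $a$, and gives zero if that length is not $b$. Operators at different nodes commute, and
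$$[S_u^*,S_u]=S_u^*S_u-S_uS_u^*=E^u_{00}.$$

If the initial distribution is $\nu$, the distribution at time $t$ is $e^{tH}\nu$, where
$$H=\sum_{u\ne v}r_{uv}S_vS_u^*+\sum_u\big(\lambda_uS_u+\sigma_uS_u^*+\mu_uE^u_{00}\big)-\theta I \tag{1}$$
and $\theta=\sum_u(\lambda_u+\mu_u)$.

Let $\Pi_j$ project onto the states with $q_o=j$. The *moment* of a word $W$ in $H,\Pi_0,\Pi_1,\dots$ is $\mathsf m(W)=\mathbf 1^TW\nu$.

**Lemma 1.** *Fix $T\in(0,\infty]$. Two queue records have the same law up to time $T$ if and only if all their moments agree. The same holds for occupancy records and words in $H,\Pi_0$.*

*Proof.* The finite-dimensional probabilities are
$$\mathbf 1^T\Pi_{j_m}e^{t_mH}\cdots\Pi_{j_1}e^{t_1H}\nu .$$
Since $H$ is bounded, they are entire functions of $t_1,\dots,t_m$. Their Taylor coefficients are, up to factorials, the moments of the words whose leftmost factor is a projection. Every other nonempty word has moment zero, because $\mathbf 1^TH=0$. For occupancy, use the projections $\Pi_0$ and $I-\Pi_0$. ∎

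### 3.2 Networks with Several Ports

**Definition 2 (Scheme).** A *$k$-port scheme* has a finite node set with $k\ge1$ distinguished nodes, called *ports* and numbered $1,\dots,k$. The other nodes are *hidden* and form the set $U^\circ$. Its parameters are nonnegative numbers $r_{uv},\lambda_u,\sigma_u,\theta$, and $\mu_u$ for $u\ne1$. The support of $r$ must be symmetric and connected. No relations among the parameters are imposed.

The *letters* of a scheme are the following operators on $\ell^1(\mathbb N^{U^\circ})$:

- $H_0$, given by (1) with all sums restricted to hidden nodes;
- $A_i=\sigma_iI+\sum_{u\in U^\circ}r_{iu}S_u$ and $B_i=\lambda_iI+\sum_{u\in U^\circ}r_{ui}S_u^*$, for each port $i$;
- $R_{ij}=r_{ij}I$ for distinct ports $i,j$, and $M_i=\mu_iI$ for ports $i\ge2$.

A real noncommutative polynomial $X$ in these symbols has a value $X(\mathcal S)$ on every $k$-port scheme $\mathcal S$. Let $\Omega=|0\rangle\langle0|$ be the projection onto the state in which all hidden queues are empty.

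A two-way network is a 1-port scheme with port $o$. Separating the observer's coordinate in (1) gives
$$
\begin{aligned}
\Pi_{j-1}H\Pi_j&=|j-1\rangle\langle j|\otimes A_1&&(j\ge1),\\
\Pi_jH\Pi_j&=|j\rangle\langle j|\otimes H_0&&(j\ge1),\\
\Pi_{j+1}H\Pi_j&=|j+1\rangle\langle j|\otimes B_1&&(j\ge0).
\end{aligned}\tag{2}
$$

A *rescaling* chooses numbers $g_u>0$, equal to 1 at the ports, and replaces
$$r_{uv}\mapsto r_{uv}g_v/g_u,\qquad \lambda_u\mapsto\lambda_ug_u,\qquad\sigma_u\mapsto\sigma_u/g_u .$$
It leaves $\mu$ and $\theta$ unchanged. Entrywise, it conjugates every letter by the diagonal matrix with entries $\prod_ug_u^{q_u}$. It therefore preserves any identity $X(\mathcal S)=\gamma\Omega$ with $\gamma$ a scalar.

Two schemes are *equivalent* if one is obtained from the other by rescaling and renaming hidden nodes.

**Lemma 2.** *Two-way networks that are equivalent as 1-port schemes are isomorphic.*

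*Proof.* Identify the node sets and let $g$ be the rescaling. At $u\ne o$, both networks have service rate $\mu_u$. Computing it in the second network gives $\mu_ug_u=\sigma_u+\sum_vr_{uv}g_v$. Hence $h=g-1$ satisfies
$$h_o=0,\qquad \mu_uh_u=\sum_vr_{uv}h_v\quad(u\ne o).$$
Since $\sum_vr_{uv}\le\mu_u$, a positive maximum of $|h|$ at $u$ is also attained at every neighbor of $u$. By connectivity it would be attained at $o$, which is impossible. So $g=1$. ∎

## 4 Identifying the Network

We state the main lemma and deduce Theorem 1 from it. We then prove the lemma, and close with examples that explain the hypotheses.

### 4.1 Overall Analysis

**Lemma 3 (Isolation).** *For every nonempty finite family $\mathcal F$ of $k$-port schemes, there is a polynomial $X$ in the letters such that*

1. *$X(\mathcal S)=\gamma(\mathcal S)\Omega$ with $\gamma(\mathcal S)\ge0$, for every $\mathcal S\in\mathcal F$;*
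2. *some member has $\gamma>0$;*
3. *any two members with $\gamma>0$ are equivalent.*

*Proof of Theorem 1.* Suppose the networks $\mathcal N,\mathcal N'$ are non-isomorphic. By Lemmas 2 and 3, after exchanging their names if necessary, there is a polynomial $X$ in $H_0,A_1,B_1$ with
$$X(\mathcal N)=\gamma\Omega,\quad\gamma>0,\qquad X(\mathcal N')=0 .$$

Choose $j>\deg X$. For a monomial $Y_m\cdots Y_1$ of $X$, put $j_0=j$. Let $j_t-j_{t-1}$ be $-1$, $0$ or $1$ according as $Y_t$ is $A_1$, $H_0$ or $B_1$. All the $j_t$ are positive, so (2) gives
$$\Pi_{j_m}H\Pi_{j_{m-1}}\cdots H\Pi_{j_0}=|j_m\rangle\langle j|\otimes Y_m\cdots Y_1 .$$
Let $\bar X$ be the combination of these words with the coefficients of $X$. For every distribution $\xi$,
$$\mathbf 1^T\bar X\xi=\gamma\,\xi(j\mathbf e_o)\ \text{ in }\mathcal N,\qquad \mathbf 1^T\bar X\xi=0\ \text{ in }\mathcal N'. \tag{3}$$

Take $\xi=e^H\nu$ in each network. In $\mathcal N$, the state $j\mathbf e_o$ is reachable from every state: drain all packets, then generate $j$ packets and move them to $o$. Hence the first quantity in (3) is positive. Both quantities are given by the same convergent series of moments, $\sum_t\mathsf m(\bar XH^t)/t!$. So some moment differs, and Lemma 1 completes the proof. ∎

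### 4.2 Naming One Layer

We prove Lemma 3 by induction on the largest number of hidden nodes in a member of $\mathcal F$. This subsection constructs the inductive step.

Suppose some member has a hidden node. By connectivity, there is a port $i$ that has a hidden neighbor in some member. Fix this $i$. In each member, let $C$ be the set of hidden neighbors of $i$. Let $d\ge1$ be the largest value of $|C|$ in the family, and call a member *full* if $|C|=d$.

Rescale each member so that $r_{iu}=1$ for all $u\in C$, and then write $c_u=r_{ui}>0$. Abbreviate $A=A_i$ and $B=B_i$.

**Claim 1.** *For distinct $a,b\in\mathbb N$, there is a polynomial $F_{ab}$ in $A,B$ whose value on every member is $\sum_{u\in C}E^u_{ab}$.*

*Proof.* Put $Z=[B,A]=\sum_{u\in C}c_uE^u_{00}$, and let $\mathcal D(Y)=[Z,Y]$. For $u\in C$ and $a,b\ge1$,
$$\mathcal D(E^u_{a0})=-c_uE^u_{a0},\qquad \mathcal D(E^u_{0b})=c_uE^u_{0b}.$$
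For $u\in C$ and $a,b\ge0$,
$$[A,E^u_{a0}]=E^u_{a+1,0},\qquad [E^u_{0b},B]=c_uE^u_{0,b+1}.$$

Only finitely many values $c_u$ occur in the family. Choose a real polynomial $f$ with $f(c)=1/c$ at all of them. The displayed identities show that we can take
$$F_{10}=f(-\mathcal D)[A,Z],\qquad F_{01}=f(\mathcal D)^2[Z,B],$$
and, for $a,b\ge1$,
$$F_{a+1,0}=[A,F_{a0}],\qquad F_{0,b+1}=f(\mathcal D)[F_{0b},B].$$
For distinct positive $a,b$, take $F_{ab}=[F_{a0},F_{0b}]$. ∎

In a full member, let $\phi$ range over the bijections $\{1,\dots,d\}\to C$. For $x\in\mathbb N^d$, let $x_\phi$ be the configuration on $C$ with $x_j$ packets at $\phi(j)$. In the tensor products below, the first factor refers to $C$ and the second to the other hidden nodes.

**Claim 2.** *For $x,y\in\mathbb N^d$, there is a polynomial $\Lambda_{x,y}$ that vanishes on members that are not full, and on full members equals*
$$\sum_\phi|x_\phi\rangle\langle y_\phi|\otimes I .$$

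*Proof.* Choose distinct $z_1,\dots,z_d\in\mathbb N$ that occur in neither $x$ nor $y$. Set
$$\Lambda_{x,y}=(F_{x_1z_1}\cdots F_{x_dz_d})(F_{z_1y_1}\cdots F_{z_dy_d}).$$
Expand the right-hand group. Two of its factors cannot act at the same node, because the first leaves a length $z_j$ and the second requires a length $y_{j'}$. The surviving terms are therefore indexed by injections $\phi:\{1,\dots,d\}\to C$. There are none unless the member is full.

In a full member, the term indexed by $\phi$ takes $y_\phi$ to $z_\phi$. Each factor $F_{x_jz_j}$ of the left-hand group then finds exactly one node of length $z_j$, namely $\phi(j)$. ∎

For a full member $\mathcal S$, let $\mathcal S_\phi$ be the $(k+d)$-port scheme obtained by declaring $\phi(j)$ to be port $k+j$. Put
$$\ell=(3,6,\dots,3d).$$

**Claim 3.** *For each letter $Y$ of $(k+d)$-port schemes, there is a polynomial $\widehat Y$ in the old letters such that, on every full member,*
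$$\widehat Y(\mathcal S)=\sum_\phi|\ell_\phi\rangle\langle\ell_\phi|\otimes Y(\mathcal S_\phi).$$

*Proof.* Let $Y_0$ be an old letter. Let $x,y$ satisfy $|x_j-y_{j'}|\ge2$ whenever $j\ne j'$. Claim 2 gives
$$\Lambda_{\ell,x}Y_0\Lambda_{y,\ell}=\sum_{\psi,\phi}|\ell_\psi\rangle\langle\ell_\phi|\otimes\langle x_\psi|Y_0|y_\phi\rangle .$$
If $\psi\ne\phi$, the configurations $x_\psi$ and $y_\phi$ differ by at least 2 at some node. A letter changes each queue by at most 1, so only the terms with $\psi=\phi$ remain.

The table lists the block $\langle x_\phi|Y_0|y_\phi\rangle$, as read from the definition of the letters. Here $a,b\le k$ are old ports. Every row satisfies the separation condition on $x,y$.

| Old letter $Y_0$ | $x$ | $y$ | Block, in letters of $\mathcal S_\phi$ |
|---|---|---|---|
| $H_0,A_a,B_a,R_{ab},M_a$ | $\ell$ | $\ell$ | the letter of the same name |
| $H_0$ | $\ell-\mathbf e_j$ | $\ell$ | $A_{k+j}$ |
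| $H_0$ | $\ell+\mathbf e_j$ | $\ell$ | $B_{k+j}$ |
| $H_0$ | $\ell-\mathbf e_j+\mathbf e_{j'}$, $j\ne j'$ | $\ell$ | $R_{k+j,k+j'}$ |
| $A_a$ | $\ell+\mathbf e_j$ | $\ell$ | $R_{a,k+j}$ |
| $B_a$ | $\ell-\mathbf e_j$ | $\ell$ | $R_{k+j,a}$ |
| $H_0$ | $\ell-3j\mathbf e_j$ | $\ell-3j\mathbf e_j$ | $H_0+M_{k+j}$ |

Subtracting $\widehat{H_0}$ from the last row gives $\widehat{M_{k+j}}$. This accounts for every new letter. ∎

*Proof of Lemma 3.* If no member has a hidden node, then $\Omega=1$ and the letters are numbers that list all the parameters. Choose one member. By interpolation, some polynomial equals 1 at its list and 0 at every different list in the family.

Otherwise, carry out the construction above. Let $\mathcal F'$ consist of all $\mathcal S_\phi$ with $\mathcal S$ full. This family is nonempty, and its largest number of hidden nodes is smaller. Let $X'$ and $\gamma'$ be given by induction. Form $\widehat{X'}$ by replacing every letter $Y$ of $X'$ with $\widehat Y$, and define
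$$X=\Lambda_{0,\ell}\,\widehat{X'}\,\Lambda_{\ell,0}. \tag{4}$$

This vanishes on members that are not full. In a full member the configurations $\ell_\phi$ are distinct. By Claim 3, $\widehat{X'}$ preserves each of them and acts on the other hidden nodes as $X'(\mathcal S_\phi)$. Thus
$$X(\mathcal S)=\sum_\phi|0\rangle\langle0|\otimes X'(\mathcal S_\phi)=\Big(\sum_\phi\gamma'(\mathcal S_\phi)\Big)\Omega .$$
The coefficients are nonnegative, and at least one is positive. If $\mathcal S$ and $\mathcal T$ both have positive coefficients, then some $\mathcal S_\phi$ is equivalent to some $\mathcal T_\psi$. Forgetting the new ports shows that $\mathcal S$ is equivalent to $\mathcal T$. ∎

### 4.3 The Role of the Hypotheses

**Congestion.** Attach the sink to $o$. Join $o$ to all six vertices of either a hexagon or two disjoint triangles. If hidden packets moved independently at rate 1, each would return to $o$ at rate $1/3$ in both graphs, and the records would agree. With single servers, Theorem 1 separates the two graphs.

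**Two-way links.** Consider a directed cycle $o\to u\to v\to o$, started empty, with generation and exit only at $o$. By Weber's interchangeability theorem [22], exchanging the service rates of $u$ and $v$ preserves the law of the return stream for every input stream. It therefore preserves the record at $o$. So strong connectivity alone is not enough.

## 5 Extension to Occupancy Bits and Synchronous Rounds

We now move closer to what the solver of [15] observes. We first recover the law of the queue lengths from that of the occupancy bit, and then pass to discrete time.

### 5.1 Occupancy Records

Put $\Pi_{>j}=I-\Pi_0-\dots-\Pi_j$. By (2),
$$K_j:=\Pi_{>j}H\Pi_jH\Pi_{>j}=|j+1\rangle\langle j+1|\otimes B_1A_1 . \tag{5}$$
The operator $K_j$ is a polynomial in $H,\Pi_0,\dots,\Pi_j$. We will obtain $\Pi_{j+1}$ from it.

Write $A_1=\sigma_oI+A^\circ$ and $B_1=\lambda_oI+B^\circ$. Then
$$B_1A_1=B^\circ A^\circ+\sigma_oB^\circ+\lambda_oA_1. \tag{6}$$

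**Claim 4.** *For each $m$, the operator $B^\circ A^\circ$ is invertible on the span of the hidden states with exactly $m$ packets.*

*Proof.* Rescale by $g_u=\sqrt{r_{uo}/r_{ou}}$ at the neighbors of $o$. Then $A^\circ$ becomes $Y=\sum_u\sqrt{r_{ou}r_{uo}}\,S_u$, and $B^\circ$ becomes $Y^T$. If we identify $|q\rangle$ with the monomial $z^q$, then $Y$ is multiplication by a nonzero linear form. It is therefore injective, and $Y^TY$ is positive definite on the stated space. ∎

We also use an elementary fact. Suppose that, on a finite-dimensional space, $K$ vanishes on the kernel of a projection $\Pi$ and maps its range bijectively to itself. Let $\chi$ be the characteristic polynomial of $K$ on that range. Then
$$\Pi=I-\chi(K)/\chi(0). \tag{7}$$
Applied to a direct sum, this gives one polynomial that works for two networks at once.

**Lemma 4.** *Take two two-way networks, not necessarily active, whose observers generate no packets and whose initial distributions have finite support. If their occupancy records have the same law, so do their queue records.*

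*Proof.* We show by induction on $j$ that all words in $H,\Pi_0,\dots,\Pi_j$ have equal moments. Lemma 1 gives the case $j=0$.

Let $W$ be a word that may also contain $\Pi_{j+1}$. Choose $m$ larger than the length of $W$ plus the largest initial population. As $W$ is applied to $\nu$, all intermediate vectors lie in the span of the states with at most $m$ packets.

This space is invariant under $K_j$ and $\Pi_{j+1}$. In (6), the last term is zero and the middle term lowers the population. By Claim 4, $K_j$ is block triangular with invertible diagonal blocks on the range of $\Pi_{j+1}$. So (7) expresses $\Pi_{j+1}$ on this space as a polynomial in $K_j$, the same for both networks. Substituting it into $W$ leaves both moments unchanged, and the induction hypothesis applies. ∎

*Proof of Theorem 2.* Part (a) follows from Lemma 4 and Theorem 1.

For (b), both initial distributions have the form
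$$\nu_\beta(q)=\prod_u(1-\beta\rho_u)(\beta\rho_u)^{q_u},$$
with $\rho$ independent of $\beta$. This is Jackson's theorem [17] in equilibrium, and we take $\rho=0$ for the empty start.

For a fixed word $W$, the number $\mathbf 1^TW|q\rangle$ is a polynomial in $\beta$. For large enough $b$, it depends on $q$ only through $(\min(q_u,b))_u$. The probabilities of these finitely many truncated states are also polynomials in $\beta$. Hence every moment is a polynomial in $\beta$.

Suppose the occupancy laws agree for infinitely many $\beta$. Then the moments of words in $H,\Pi_0$ agree as polynomials.

Fix $m$ and calculate modulo $\beta^{m+1}$. States with more than $m$ packets have total initial probability $O(\beta^{m+1})$ and can be dropped. What remains of $\nu_\beta$ lies in the finite-dimensional real space
$$\mathcal M=\operatorname{span}\{\beta^t|q\rangle:\ |q|\le t\le m\}.$$
This space is invariant under the projections. It is also invariant under $H$, since every term of $H$ that increases the population carries a factor $\beta$.

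On $\mathcal M$, the first term of (6) preserves both $t$ and $|q|$. The second preserves $t$ and lowers $|q|$, and the third raises $t$. So $K_j$ is again block triangular and invertible on the range of $\Pi_{j+1}$. By (7) and induction, every $\Pi_j$ acts on $\mathcal M$ as a real polynomial in $H,\Pi_0$, the same for both networks.

All moments therefore agree modulo $\beta^{m+1}$. Since $m$ is arbitrary, they agree identically. This contradicts Lemma 1 and Theorem 1. ∎

### 5.2 Synchronous Rounds

*Proof of Theorem 3.* The one-round operator $P_p$ is a polynomial in $p$ with bounded operator coefficients. Rounds with two or more events have probability $O(p^2)$, so $P_p=I+pH+O(p^2)$. This holds whether generation precedes or follows transmission. Thus $H^{(p)}=(P_p-I)/p$ is a polynomial in $p$ with $H^{(0)}=H$.

By Theorem 1 and Lemma 1, some word $W$ has different moments in the two asynchronous networks started empty. Under the hypothesis on occupancy records, $W$ can be chosen to involve only $H$ and $\Pi_0$. Replace $H$ by $H^{(p)}$ in $W$. The difference of the two moments becomes a polynomial $f(p)$ with $f(0)\ne0$.

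For $p>0$, each modified moment is the same linear combination of finite-dimensional probabilities of the corresponding synchronous record. So the laws differ whenever $f(p)\ne0$. For rational data, $f$ has rational coefficients, and its roots are algebraic.

For the last assertion, let $o$ be the only source and join it to the sink with weight 1. Attach to $o$ either one leaf of weight 2 or two leaves of weight 1. When $p=1$, a leaf receives at most one packet per round and returns it in the next round. In both instances, a packet sent by $o$ returns in this way with probability $2/3$ and is otherwise absorbed. The queue records therefore have the same law. ∎

## 6 The Number of Packets Needed

For the upper bound, we count the packets that the polynomial of Section 4 borrows from the observer. For the lower bound, we couple the processes on two graphs.

### 6.1 Upper Bound

*Proof of Theorem 4(a).* Give every letter $A_i$ *charge* $+1$, every $B_i$ charge $-1$, and the other letters charge 0. The *peak* of a monomial is the largest total charge of a right-hand segment, including the empty one. The peak of a polynomial is the largest peak of its monomials. Peaks are subadditive under multiplication.

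We repeat the proof of Lemma 3 with a cheaper base case. When no hidden nodes remain, choose a member for which the set $P=\{i:\sigma_i>0\}$ is largest. Take an interpolating polynomial in the $R_{ij}$ that equals 1 at this member's matrix $r$ and 0 at the other matrices in the family. Multiply it by $\prod_{i\in P}A_i$.

The result is nonnegative on the family and positive on the chosen member. It is positive only on members with the same $r$ and the same $P$. Rescaling preserves which rates are zero, so $P$ is the neighborhood of the sink. The peak is therefore at most $\Delta$.

The induction now gives $X=\gamma\Omega$ on each of the two instances, with coefficients that are nonnegative and not both zero. If both were positive, the graphs would be isomorphic with observer and sink preserved. So exactly one is positive.

Next we bound the cost of one inductive step. Written in $A,B,Z$, each monomial of $F_{ab}$ has $a$ factors $A$, $b$ factors $B$, and some factors $Z$. Each $Z$ has charge 0 and peak 1.

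The vectors $x,y$ that we use have entries at most $3d+1$, so we may take $z_j=3d+1+j$ in Claim 2. Every monomial of $\Lambda_{x,y}$ then has charge $|x|-|y|$ and peak at most
$$|x|+|z|+1\le10d^2 .$$
By the table in Claim 3, every monomial of $\widehat Y$ has the same charge as $Y$, and has peak at most $20d^2+1$. Hence the peak of $\widehat{X'}$ exceeds that of $X'$ by at most $20d^2+1$. Equation (4) gives
$$\operatorname{peak}(X)\le\operatorname{peak}(X')+41d^2 .$$

Each step has $d\le\Delta$ and creates $d$ ports, so the values of $d$ sum to at most $n-2$. The final peak is less than $41n\Delta$.

For $s\ge41n\Delta$, construct $\bar X$ as in the proof of Theorem 1, with $j=s$. All the levels $j_t$ stay positive, so (3) holds. Taking $\xi=|s\mathbf e_o\rangle$ shows that the queue records of the burst have different laws. By Lemma 4, so do the occupancy records. ∎

### 6.2 Lower Bound

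*Proof of Theorem 4(b).*

**The graphs.** Let $\Gamma$ be a cubic graph on $N$ vertices with edge expansion at least a constant $h>0$. Such graphs exist for infinitely many $N$ [14]. Fix $0<\alpha<h/(3+h)$. Deleting a set $Y$ of at most $\alpha N$ vertices leaves a *large component*, meaning one with more than $N/2$ vertices. Otherwise, summing the expansion bound over the components would give $h(N-|Y|)\le3|Y|$.

Following [8, 20], define a graph $\Gamma_D$ for each $D\subseteq V(\Gamma)$. Its nodes *over* a vertex $a$ are the four pairs $(a,S)$, where $S$ is a set of edges at $a$ whose size is odd if $a\in D$ and even otherwise. Join $(a,S)$ to $(b,S')$ when $ab$ is an edge of $\Gamma$ and $ab\notin S\triangle S'$.

This graph is 6-regular. Two nodes over the same vertex agree on one edge and so have a common neighbor. It follows that $\Gamma_D$ is connected.

Fix a vertex $a_0$. Form $G_D$ by joining a new node $o$ to the four nodes over $a_0$, and joining the sink to $o$ alone. Then $G_D$ has $n=4N+2$ nodes and maximum degree 7. We compare $G=G_\emptyset$ with $G'=G_{\{b_0\}}$ for a fixed vertex $b_0$.

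These graphs are non-isomorphic, by the following argument from [20]. The homomorphisms $\Gamma\to\Gamma_D$ that lift a given homomorphism $\Gamma\to\Gamma$ are the solutions of a linear system over $\mathbb F_2$. Its matrix does not depend on $D$, and it is homogeneous for $D=\emptyset$. For $D=\{b_0\}$ the identity has no lift, since the sizes of the chosen edge sets would have a sum that is both even and odd. So $\Gamma_{\{b_0\}}$ receives strictly fewer homomorphisms from $\Gamma$ than $\Gamma_\emptyset$ does.

Given a path from $b'$ to $b$ in $\Gamma$, toggle in each pair $(a,S)$ the path's edges at $a$. This *flip* is an isomorphism $G_{\{b'\}}\to G_{\{b\}}$. It fixes $o$, the sink, and every node over a vertex outside the path.

**The coupling.** Put $s_0=\lfloor(\alpha N-1)/4\rfloor$. For a state $q$ of $G$, call a vertex of $\Gamma$ *occupied* if some node over it holds a packet. Let $Y(q)$ consist of $a_0$, the occupied vertices, and the neighbors of the occupied vertices. If $|q|\le s_0$, then $|Y(q)|\le\alpha N$. For $b\notin Y(q)$, we can also view $q$ as a state of $G_{\{b\}}$, with exactly the same outgoing transitions and rates.

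Call $q$ *matched* to a state $q'$ of $G'$ if $|q|\le s_0$ and there exist

- a vertex $b$ in the large component of $\Gamma-Y(q)$, and
- an isomorphism $f:G_{\{b\}}\to G'$, fixing $o$ and the sink, with $f(q)=q'$.

From a matched pair, couple the chains so that a jump $q\to\tilde q$ is accompanied by the jump $q'\to f(\tilde q)$.

Suppose $|\tilde q|\le s_0$. The large components of $\Gamma-Y(q)$ and $\Gamma-Y(\tilde q)$ share a vertex $b'$. Let $\tau$ be the flip along a path from $b'$ to $b$ in $\Gamma-Y(q)$. All occupied vertices of $\tilde q$ lie in $Y(q)$, so $\tau$ fixes $\tilde q$. Then $b'$ and $f\circ\tau$ show that the new states are matched.

Matched states have the same queue length at $o$. Hence the records agree until the population exceeds $s_0$. For a burst of size $s\le s_0$, the initial states are matched and the population never grows. This proves the first assertion.

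**Equilibrium.** Let $o$ generate packets at rate $\beta_0<1/14$. In both graphs, the equilibrium distribution $\pi$ is a product of geometric distributions with parameters $\beta_0d_u$.

For each possible occupied set of at most $s_0$ vertices, fix a suitable $b$ and a flip $f:G_{\{b\}}\to G'$. This gives a probability-preserving bijection between the states of $G$ and of $G'$ that have this occupied set and at most $s_0$ packets. So the initial states can be matched unless $|Q_0|>s_0$.

After that, the coupling can fail only if a packet is generated while the population equals $s_0$. The expected number of such events by time $T$ is $\beta_0T\,\pi(|q|=s_0)$. By Markov's inequality applied to $2^{|q|}$, the total failure probability is at most
$$(1+T)\,\pi(|q|\ge s_0)\le(1+T)\,2^{-s_0}(1-14\beta_0)^{-n}.$$
Since $s_0=\Theta(n)$, small enough constants $\beta_0$ and $\delta$ give both assertions for large $N$. ∎

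## 7 Conclusion and Future Work

In the asynchronous Data Collection process, the average occupancy of a queue gives one coordinate of the solution of a Laplacian system. The history of that queue gives the system itself, up to relabeling and scale, provided the graph is connected without its sink. This is a statement about information: Theorem 4(b) rules out fast reconstruction in general.

Three questions remain open. First, does the synchronous process with $p=1$ identify all unweighted graphs? Our counterexample needs weights. Second, can the exceptional rates in Theorem 2(b) be removed? Third, for unbounded degrees the required burst size lies between $\Omega(n)$ and $O(n^2)$, and its true order is unknown. It would also be useful to find graph classes for which a few packets and polynomial time suffice. Results on walk counts from one vertex [11] and on color refinement in random graphs [10] suggest starting with random graphs.

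## References

[1] F. Baccelli, B. Kauffmann, D. Veitch. Inverse problems in queueing theory and Internet probing. *Queueing Systems* 63, 2009.

[2] I. Benjamini, H. Helman Tov, M. Zhukovskii. Global information from local observations of the noisy voter model on a graph. arXiv:2207.01224.

[3] I. Benjamini, G. Kozma, L. Lovász, D. Romik, G. Tardos. Waiting for a bat to fly by (in polynomial time). arXiv:math/0310435.

[4] I. Benjamini, L. Lovász. Global information from local observation. *FOCS*, 2002.

[5] E. Blåsten, H. Isozaki, M. Lassas, J. Lu. Inverse problems for discrete heat equations and random walks for a class of graphs. arXiv:2107.00494.

[6] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inform. Theory* 52, 2006.

[7] D. Burgarth, S. Bose, C. Bruder, V. Giovannetti. Local controllability of quantum networks. *Phys. Rev. A* 79, 2009.

[8] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

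[9] V. Chernyak, M. Chertkov, D. Goldberg, K. Turitsyn. Non-equilibrium statistical physics of currents in queuing networks. arXiv:1001.5454.

[10] L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.* 9, 1980.

[11] F. Fuhlbrück, J. Köbler, O. Verbitsky, M. Zhukovskii. Gathering information about a graph by counting walks from a single vertex. arXiv:2409.03690.

[12] B. McKay, A. Piperno. Practical graph isomorphism, II. *J. Symbolic Comput.* 60, 2014.

[13] J. K. Gamble, M. Friesen, D. Zhou, R. Joynt, S. N. Coppersmith. Two-particle quantum walks applied to the graph isomorphism problem. arXiv:1002.3003.

[14] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.

[15] I. A. Gillani, A. Bagchi. A distributed Laplacian solver and its applications to electrical flow and random spanning tree computation. arXiv:1905.04989.

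[16] I. A. Gillani, A. Bagchi, P. Vyavahare. A stochastic process on a network with connections to Laplacian systems of equations. arXiv:1701.05296.

[17] J. R. Jackson. Networks of waiting lines. *Operations Research* 5, 1957.

[18] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[19] W. A. Massey. An operator-analytic approach to the Jackson network. *J. Appl. Probab.* 21, 1984.

[20] D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

[21] J. Smith. k-Boson quantum walks do not distinguish arbitrary graphs. arXiv:1004.0206.

[22] R. R. Weber. The interchangeability of ·/M/1 queues in series. *J. Appl. Probab.* 16, 1979.

[23] Graph reconstruction from the colours observed along a random walk. arXiv:2612.09407.

[24] Non-identifiability of a contact graph from ordered infection times. arXiv:2612.22458.

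[25] Inference of Jackson networks from end-to-end data. arXiv:2612.50664.
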